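\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\load}{load}
\DeclareMathOperator{\dist}{dist}

\title{\bf Almost Envy-Freeness for Two Variable Groups:\\ When Unequal Groups Need Unequal Bundles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the problem of splitting $n$ agents with arbitrary monotonic valuations into two groups of prescribed sizes, and dividing indivisible goods between the groups so that the outcome is envy-free up to one good (EF1). Such an outcome is known to exist for all sizes, and if the groups are equally large, the goods can be divided evenly as well. We ask how evenly the goods can be divided when the group sizes differ by $d$, and answer this question up to constant factors. An even division can be guaranteed as long as $d$ is below a threshold of order $\sqrt n$. For larger $d$, the difference between the bundle sizes that is necessary and sufficient in the worst case is of order $d^2/n$. We also give bounds for envy-freeness up to $c$ goods and for any given number of goods, and show that the problem is equivalent to computing multichromatic numbers of generalized Kneser graphs. Our worst-case instances are non-additive. They come from an odd, monotone, Lipschitz map from the $m$-dimensional discrete cube to $\R^m$ that, at every vertex, has only $O(\sqrt m)$ coordinates in any unit interval.
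\end{abstract}

\section{Introduction}

When resources are shared by groups, the authority that divides the resources can sometimes form the groups too. A school that opens a second campus, for instance, decides both which students attend each campus and where each piece of equipment goes. The number of students at each campus may be dictated by the buildings. The school would like no student to envy the other campus by much, and it would also like to give the two campuses similar amounts of equipment.

\citet{KSV20} introduced this model of \emph{variable groups}. They studied it using \emph{envy-freeness up to one good (EF1)}, which tolerates envy that disappears once a single good is taken out of the envied bundle. For two groups and arbitrary monotonic valuations, they proved two existence theorems. The first allows the group sizes to be prescribed arbitrarily, but gives no control over the numbers of goods that the groups receive. The second yields a \emph{balanced} allocation, in which these numbers differ by at most one, but requires the group sizes to differ by at most one as well.

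In this paper, we ask what happens between these two theorems. \emph{If there are $n$ agents and the prescribed group sizes differ by $d$, how evenly can the goods be divided subject to EF1?} One might expect a group with $51\%$ of the agents to need a proportionate surplus of goods in order to attract its members, or else expect the freedom to choose the groups to make a surplus unnecessary. We show that the worst-case surplus is $\Theta(d^2/n)$ goods once $d$ exceeds a constant multiple of $\sqrt n$, and that no surplus is needed when $d\le\sqrt n/5$.

\subsection{Our Results}

We consider two groups throughout. Call an allocation of $m$ goods \emph{$s$-balanced} if each bundle has at least $\lfloor m/2\rfloor-s$ goods, so that $0$-balanced means balanced. Let $s^*(n_1,n_2)$ be the least integer $s\ge0$ with the following property: for any $n_1+n_2$ agents with monotonic valuations over any number of goods, there is a partition of the agents into groups of sizes $n_1$ and $n_2$ together with an $s$-balanced EF1 allocation.

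\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that for all $0\le n_1\le n_2$ with $n=n_1+n_2\ge1$ and $d=n_2-n_1$,
\[
\frac{d^2}{C^2n}-1\;<\;s^*(n_1,n_2)\;\le\;\left\lceil\frac{25d^2}{n}\right\rceil .
\]
Moreover, $s^*(n_1,n_2)=0$ if $d\le\sqrt n/5$. Thus, for monotonic valuations, a balanced EF1 allocation is guaranteed when $d\le\sqrt n/5$ and is not guaranteed when $d\ge C\sqrt n$.
\end{theorem}

In Section~\ref{sec:kneser}, we characterize the feasible group sizes exactly in terms of the multichromatic numbers of generalized Kneser graphs. Sections~\ref{sec:existence} and~\ref{sec:nonexistence} prove the two halves of Theorem~\ref{thm:main}, more generally for envy-freeness up to $c$ goods (EF$c$) and for each number of goods $m$. Writing $M=\min\{m,n\}$ and assuming that $c(c+s)\le M$, we find that the threshold on $d$ for guaranteeing an $s$-balanced EF$c$ allocation under monotonic valuations is
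\[
\Theta\left(n\sqrt{c(c+s)/M}\right).
\]

The non-existence half takes most of the work. It rests on the construction of $m$ odd, monotone, Lipschitz functions on $\{-1,1\}^m$ such that at \emph{every} vertex, only $O(\sqrt m)$ of their values lie in any unit interval (Theorem~\ref{thm:spread}).

In Section~\ref{sec:further}, we derive two consequences. First, we determine the order of the second term of the multichromatic numbers of generalized Kneser graphs near the middle layer. Second, we show that among $n$ agents with monotonic valuations, $\Omega(\sqrt n)$ agents can always be made to regard \emph{both} bundles of some partition as EF1, and that this order is optimal. We also show that for binary additive valuations, balanced EF1 can fail once $d\ge55n^{2/3}$. For additive valuations we do not determine the threshold; our results place its order between $\sqrt n$ and $n^{2/3}$.

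\subsection{Further Related Work}

\citet{GIMS25} extended the first theorem of \citet{KSV20} to any number of variable groups, and \citet{SS21} proved the corresponding result for a divisible resource. These results place no constraints on the bundle sizes. \citet{CDDS26} obtained balanced EF1 allocations for any prime-power number of individual agents with monotonic valuations. To our knowledge, bundle sizes have not been studied for variable groups of unequal sizes.

For two \emph{fixed} groups, \citet{KSV20} showed that balanced EF1 is governed by the chromatic number of the generalized Kneser graph $K(2t,t,2)$. \citet{AJ26} proved that this number is six and extended the correspondence to EF$c$, while \citet{BCK19} colored generalized Kneser graphs using set systems of high discrepancy. These results concern one color per vertex, which in our problem is the case $n_1=0$. Combined with our characterization and an inequality of \citet{Stahl76}, the theorem of Alipour and Jafari gives balanced EF1 for $d\le5$ (Corollary~\ref{cor:five}).

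\citet{MS22} related fair division among fixed groups to discrepancy theory. \citet{DF25} and \citet{HMMS25} handled non-additive valuations by applying consensus halving \citep{HR65,SS03} to multilinear extensions and then rounding at random. Our Lemma~\ref{lem:lottery} is an instance of their method. They continue with a concentration inequality, which controls all agents up to $O(\sqrt{n\log n})$ goods. Since we may remove only one good, we use instead a boundary inequality of the kind developed by \citet{Margulis74}, \citet{Talagrand93}, and \citet{BG99}. In the non-existence proof, we make a random choice and then repair the small connected components on which it fails. This idea comes from the approach of \citet{Beck91} to the Lov\'asz Local Lemma.

\section{Preliminaries}

There is a set $G$ of $m\ge1$ goods, and there are $n\ge1$ agents. Subsets of $G$ are called \emph{bundles}, and a \emph{$t$-bundle} is a bundle of size $t$. Agent $i$ has a valuation $u_i:2^G\to\R_{\ge0}$ with $u_i(\emptyset)=0$. All valuations are \emph{monotonic}, that is, $u_i(B)\le u_i(B')$ whenever $B\subseteq B'$. A valuation is \emph{binary} if it has the form $u(B)=|B\cap S|$ for some set $S$ of desired goods.

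We are given group sizes $0\le n_1\le n_2$ with $n_1+n_2=n$, and integers $c\ge1$ and $s\ge0$. We write
\[
d=n_2-n_1\qquad\text{and}\qquad M=\min\{m,n\}.
\]

\begin{definition}
An \emph{outcome} is a partition of the agents into two groups of sizes $n_1$ and $n_2$, together with a partition of $G$ into bundles $B_1$ and $B_2$ for the respective groups. It is
\begin{itemize}
\item \emph{$s$-balanced} if $|B_1|,|B_2|\ge\lfloor m/2\rfloor-s$, and \emph{balanced} if it is $0$-balanced;
\item \emph{EF$c$} if for each agent $i$ in group $j$, there is a set $S\subseteq B_{3-j}$ with $|S|\le c$ and $u_i(B_j)\ge u_i(B_{3-j}\setminus S)$.
\end{itemize}
Agent $i$ \emph{covets} a bundle $B$ if $u_i(B\setminus S)>u_i(G\setminus B)$ for all $S\subseteq B$ with $|S|\le c$. We denote by $\cov(B)$ the number of agents who covet $B$.
\end{definition}

An outcome is therefore EF$c$ exactly when no agent covets the bundle of the other group. The following observation is implicit in \citet[Theorem~4.4]{KSV20}.

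\begin{lemma}
\label{lem:covet}
An agent who covets a bundle covets all of its supersets. Any two bundles coveted by the same agent have at least $c+1$ goods in common.
\end{lemma}

\begin{proof}
The first claim is immediate from monotonicity. Suppose that agent $i$ covets $B$ and $B'$, where $|B\cap B'|\le c$. Then $u_i(G\setminus B)<u_i(B\setminus B')\le u_i(G\setminus B')$. Exchanging $B$ and $B'$ gives the opposite strict inequality, a contradiction.
\end{proof}

In particular, nobody covets both $B$ and $G\setminus B$. Hence the allocation $(B,G\setminus B)$ is part of an EF$c$ outcome if and only if
\begin{equation}
\label{eq:feasible}
\cov(B)\le n_1\qquad\text{and}\qquad\cov(G\setminus B)\le n_2 .
\end{equation}

\section{Variable Groups and Multicolorings}
\label{sec:kneser}

We first show that only the constraint of the smaller group matters. The proof adapts the rotating-knife argument of \citet[Theorem~5.2]{KSV20}.

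\begin{lemma}
\label{lem:sweep}
Let $t=\lfloor m/2\rfloor-s\ge0$. An instance admits an $s$-balanced EF$c$ outcome if and only if some $t$-bundle is coveted by at most $n_1$ agents.
\end{lemma}

\begin{proof}
Given such an outcome, any $t$-bundle contained in $B_1$ is coveted by at most $n_1$ agents.

Conversely, let $A_0$ be a $t$-bundle with $\cov(A_0)\le n_1$. Exchange its goods one at a time for goods of $G\setminus A_0$, and then add the remaining goods of $G\setminus A_0$ one at a time. This yields bundles $A_0,A_1,\dots,A_{m-t}=G\setminus A_0$, all of size between $t$ and $m-t$, with $|A_j\setminus A_{j-1}|=1$. Let $j$ be the least index with $\cov(G\setminus A_j)\le n_2$. It exists because $\cov(A_0)\le n_1\le n_2$.

If $j=0$, then $A_0$ satisfies \eqref{eq:feasible}. Otherwise, more than $n_2$ agents covet $G\setminus A_{j-1}$. This bundle has just one good in common with $A_j$, so none of these agents covets $A_j$. Thus $\cov(A_j)<n_1$, and $A_j$ satisfies \eqref{eq:feasible}.
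\end{proof}

\begin{definition}
For $c<t\le m$, the \emph{generalized Kneser graph} $K(m,t,c+1)$ has the $t$-bundles as vertices, two of them being adjacent if they have at most $c$ goods in common. A \emph{$k$-fold coloring} of a graph gives each vertex a set of $k$ colors so that adjacent vertices receive disjoint sets. The \emph{multichromatic number} $\chi_k$ is the least total number of colors in a $k$-fold coloring.
\end{definition}

The next theorem is the variable-group counterpart of the correspondence for fixed groups in \citet{KSV20} and \citet{AJ26}.

\begin{theorem}
\label{thm:kneser}
Let $t=\lfloor m/2\rfloor-s>c$. Every instance with $m$ goods, group sizes $n_1\le n_2$, and monotonic valuations admits an $s$-balanced EF$c$ outcome if and only if
\[
\chi_{n_1+1}\bigl(K(m,t,c+1)\bigr)>n.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sweep}, it suffices to show that $K(m,t,c+1)$ has a $k$-fold coloring with $n$ colors if and only if there are $n$ valuations under which every $t$-bundle is coveted by at least $k$ agents.

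Given the valuations, color each $t$-bundle with $k$ agents who covet it. This is a $k$-fold coloring by Lemma~\ref{lem:covet}.

Given the coloring, let $u_i(B)=1$ if $|A\setminus B|\le c$ for some $t$-bundle $A$ with color $i$, and $u_i(B)=0$ otherwise. This valuation is monotonic, and $u_i(\emptyset)=0$ since $t>c$. Let $A$ have color $i$. Then $u_i(A\setminus S)=1$ whenever $|S|\le c$. Every $t$-bundle with color $i$ has more than $c$ goods in $A$, so $u_i(G\setminus A)=0$. Hence agent $i$ covets $A$.
\end{proof}

The valuations in this proof can be made submodular. Let $v_i(B)=|B|+(m+1)u_i(B)$ and replace $u_i$ by $1-2^{-v_i}$. All strict preferences are preserved. Every marginal value at $B$ now lies in $[2^{-v_i(B)-1},2^{-v_i(B)})$, so marginal values decrease as $B$ grows. Theorems~\ref{thm:main} and~\ref{thm:nonexistence} therefore remain true for submodular valuations.

\begin{corollary}
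\label{cor:five}
For monotonic valuations and $d\le5$, a balanced EF1 outcome always exists.
\end{corollary}

\begin{proof}
If $m$ is odd, we add a good that has zero marginal value for everyone and delete it at the end, so assume that $m=2t$. If $t=1$, nobody covets a $t$-bundle. For $t\ge2$, \citet{AJ26} proved that $\chi_1(K(2t,t,2))=6$, and \citet{Stahl76} proved that $\chi_{k+1}\ge\chi_k+2$ for every graph with an edge. Thus $\chi_{n_1+1}(K(2t,t,2))\ge2n_1+6>n$.
\end{proof}

\section{Existence}
\label{sec:existence}

In view of Lemma~\ref{lem:sweep}, we look for a large bundle that is coveted by noticeably fewer than half of the agents. We start from a random bundle that each agent covets with probability at most $1/2$. A boundary inequality then leaves two possibilities. Either agents often covet neither side, or many goods are pivotal, in which case removing a well-chosen good makes the bundle much less attractive.

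\begin{lemma}
\label{lem:lottery}
Fix $\lfloor m/2\rfloor$ disjoint pairs of goods. There is a random bundle $X$, formed by choosing one good from each pair independently, with the following properties.
\begin{itemize}
\item The choice is deterministic for all but at most $M$ pairs.
\item Each agent is equally likely to covet $X$ and to covet the bundle $\overline X$ consisting of the other good of each pair.
\end{itemize}
\end{lemma}

\begin{proof}
If $m\le n$, choose uniformly from each pair. Otherwise, let $p=\lfloor m/2\rfloor$. For $y\in[-1,1]^p$, let $X(y)$ take the first good of pair $j$ with probability $(1+y_j)/2$. The unchosen goods are then distributed as $X(-y)$.

Given a unit vector $\xi\in\R^{n+1}$, cut $[0,p]$ into consecutive intervals of lengths $p\xi_1^2,\dots,p\xi_{n+1}^2$, and label each interval with the sign of its coordinate. Let $y_j(\xi)$ be the integral of the label over $[j-1,j]$. The map $\xi\mapsto y(\xi)$ is continuous and odd, and at most $n$ coordinates of $y(\xi)$ differ from $\pm1$. The $n$ functions
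\[
\xi\mapsto\Pr[i\text{ covets }X(y(\xi))]-\Pr[i\text{ covets }X(-y(\xi))]
\]
are continuous and odd, so they have a common zero by the Borsuk--Ulam theorem.
\end{proof}

The next lemma is a version of the inequalities of \citet{Talagrand93} and \citet{BG99}. We need it for arbitrary and unequal biases, so we include a proof, which follows the inductive method of \citet{Bobkov97}.

\begin{lemma}
\label{lem:boundary}
Let $\omega=(\omega_1,\dots,\omega_N)$ have independent coordinates with finite ranges, and let $\omega^{(j)}$ be obtained by resampling coordinate $j$. For a set $\mathcal A$, define $\eta(\omega)=\sum_j\Pr[\omega^{(j)}\notin\mathcal A\mid\omega]$ if $\omega\in\mathcal A$, and $\eta(\omega)=0$ otherwise. Then
\[
\Pr[\omega\in\mathcal A]\cdot\Pr[\omega\notin\mathcal A]\le\E\sqrt\eta .
\]
\end{lemma}

\begin{proof}
Let $\psi(a)=a(1-a)$ and $a_+=\max\{a,0\}$. For a function $f$ of $\omega$ with values in $[0,1]$, put $V_f=\sum_j\E[(f(\omega)-f(\omega^{(j)}))_+^2\mid\omega]$. We prove that
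\[
\psi(\E f)\le\E\sqrt{\psi(f)^2+V_f}.
\]
The lemma is the case where $f$ is the indicator of $\mathcal A$.

The case $N=0$ is trivial. For $N=1$, the variance of $f$ equals $\E V_f$, so $\psi(\E f)=\E[\psi(f)+V_f]$. Since $V_f\le f^2$, we have $2\psi(f)+V_f\le2f-f^2\le1$. Hence $(\psi(f)+V_f)^2\le\psi(f)^2+V_f$, as required.

For $N>1$, let $\E_N$ denote the expectation over $\omega_N$, and let $g=\E_Nf$. Write $V_f=V'+V''$, where $V'$ is the term with $j=N$. A weighted Euclidean norm of the positive part of a vector is a convex function, so $\E_N\sqrt{V''}\ge\sqrt{V_g}$. The convexity of the Euclidean norm and the case $N=1$ now give
\[
\E_N\sqrt{\psi(f)^2+V_f}\ge\sqrt{\Bigl(\E_N\sqrt{\psi(f)^2+V'}\Bigr)^2+\Bigl(\E_N\sqrt{V''}\Bigr)^2}\ge\sqrt{\psi(g)^2+V_g}.
\]
Take expectations and apply the induction hypothesis to $g$.
\end{proof}

\begin{proposition}
\label{prop:few}
Let $t=\lfloor m/2\rfloor-s\ge0$, and suppose that every $t$-bundle is coveted by at least $k\ge1$ of the $n$ agents. Then $s<M$ and
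\[
n-2k\ge\frac k2\sqrt{\frac{c\cdot\max\{c,s\}}M}.
\]
\end{proposition}

\begin{proof}
Let $\kappa=k/n$ and $z=1-2\kappa$. Take $X$ from Lemma~\ref{lem:lottery}, and let $P$ be the set of pairs whose choice is not deterministic. For $J\subseteq P$, let $X_J$ be the bundle $X$ without the goods from the pairs in $J$. For $0\le r\le c$, let $\cF_{i,r}$ be the family of bundles that can be turned into a bundle coveted by agent $i$ by adding at most $r$ goods. These families are closed under taking supersets and grow with $r$. Put $\alpha_{i,r}(J)=\Pr[X_J\in\cF_{i,r}]$.

If $X\in\cF_{i,c}$, then agent $i$ does not covet $\overline X$, by Lemma~\ref{lem:covet}. Therefore $\alpha_{i,c}(\emptyset)\le1-\alpha_{i,0}(\emptyset)$. Since $\alpha_{i,r}(J)$ is non-increasing in $J$, it follows that
\begin{equation}
\label{eq:sandwich}
\alpha_{i,0}(J)\le\alpha_{i,r}(J)\le1-\alpha_{i,0}(J)\qquad\text{for }0\le r\le c.
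\end{equation}

Now choose an agent $i$ and a number $r\in\{0,\dots,c-1\}$ uniformly, independently of each other and of $X$. Define $\Phi(J)=\E\,\alpha_{i,r}(J)$. Fix $J\subseteq P$ with $|J|\le s$. As $|X_J|\ge t$, we have $\E\,\alpha_{i,0}(J)\ge\kappa$. By \eqref{eq:sandwich},
\begin{equation}
\label{eq:range}
\kappa\le\Phi(J)\le1-\kappa .
\end{equation}
For each $(i,r)$, apply Lemma~\ref{lem:boundary} to the event $X_J\notin\cF_{i,r}$, with the choices in the pairs of $P\setminus J$ as coordinates. We make three observations about the resulting random variable $\eta$.

\begin{itemize}
\item By \eqref{eq:sandwich}, we have $\alpha_{i,r}(1-\alpha_{i,r})\ge\alpha_{i,0}(1-\alpha_{i,0})\ge\alpha_{i,0}/2$ at $J$. Hence $\E\sqrt\eta\ge\kappa/2$.

\item If $\eta>0$, then $X_J\in\cF_{i,r+1}\setminus\cF_{i,r}$. Hence $\Pr[\eta>0]\le\frac1c\E[\alpha_{i,c}(J)-\alpha_{i,0}(J)]\le z/c$.

\item If resampling pair $j$ moves $X_J$ into $\cF_{i,r}$, then the resampled bundle belongs to $\cF_{i,r}$ while its subset $X_{J\cup\{j\}}$ does not. Hence $\E\eta\le\sum_{j\in P\setminus J}\bigl(\Phi(J)-\Phi(J\cup\{j\})\bigr)$.
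\end{itemize}

The first observation shows that $J\ne P$. As $J$ was an arbitrary subset of size at most $s$, we get $s<|P|\le M$. Since $\eta\le M$, the first two observations give $\kappa/2\le\sqrt M\,z/c$, that is,
\[
z\ge\frac\kappa2\cdot\frac c{\sqrt M}>0 .
\]
By the Cauchy--Schwarz inequality, $\kappa^2/4\le\Pr[\eta>0]\cdot\E\eta$. So some $j\in P\setminus J$ satisfies
\[
\Phi(J)-\Phi(J\cup\{j\})\ge\frac{c\kappa^2}{4zM}.
\]
Starting from $J=\emptyset$, add such a pair $s$ times. By \eqref{eq:range}, the total decrease of $\Phi$ is at most $z$, so $z\ge\frac\kappa2\sqrt{cs/M}$. Multiplying the two bounds on $z$ by $n$ completes the proof.
\end{proof}

\begin{theorem}
\label{thm:existence}
For arbitrary monotonic valuations, an $s$-balanced EF$c$ outcome exists if $s\ge M$ or if
\[
d\le2+\frac{n_1}2\sqrt{\frac{c\cdot\max\{c,s\}}M}.
\]
In particular, it exists if $d\le\frac n5\min\bigl\{1,\sqrt{c\cdot\max\{c,s\}/M}\bigr\}$.
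\end{theorem}

\begin{proof}
If $s\ge\lfloor m/2\rfloor$, use Lemma~\ref{lem:sweep} with $t=0$, noting that nobody covets the empty bundle. Otherwise, suppose that there is no such outcome. By Lemma~\ref{lem:sweep}, Proposition~\ref{prop:few} applies with $k=n_1+1$. Since $n-2k=d-2$, its conclusion contradicts each of the two hypotheses. For the last claim, observe that $d\le n/5$ implies $n_1/2\ge n/5$.
\end{proof}

\section{Non-Existence}
\label{sec:nonexistence}

Let $Q=\{-1,1\}^m$, with the Hamming distance $\dist$. A map $F:Q\to\R^m$ is \emph{odd} if $F(-x)=-F(x)$, and \emph{$\lambda$-Lipschitz} if $|F_i(x)-F_i(x')|\le\lambda$ for all $i$ whenever $\dist(x,x')=1$. For $y\in\R^m$, let $\load_w(y)$ be the largest number of coordinates of $y$ that lie in a common closed interval of length $w$. Put $\load_w(F)=\max_{x\in Q}\load_w(F(x))$.

\begin{theorem}
\label{thm:spread}
There is an absolute constant $C_0\ge1$ such that for every $m\ge1$, some odd map $F:Q\to\R^m$ has the following properties.
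\begin{itemize}
\item Changing a coordinate of $x$ from $-1$ to $1$ increases each $F_i(x)$ by an amount in $[0,2]$.
\item $\load_1(F)\le C_0\sqrt m$.
\end{itemize}
\end{theorem}

We call such a map a \emph{spread map}. We first deduce the non-existence result, and then prove Theorem~\ref{thm:spread}.

\subsection{From Spread Maps to Instances}

We split the goods into parts and place a spread map on each part. The coordinates of these maps act as scores, and each bundle receives the colors on which it scores highest. Two nearly complementary bundles have nearly opposite scores, so they can share a color only if many scores are close together.

\begin{theorem}
\label{thm:nonexistence}
Let $C=25C_0$, and suppose that $d\ge Cn\sqrt{c(c+s)/M}$. Then some instance with $m$ goods, group sizes $n_1$ and $n_2$, and monotonic valuations has no $s$-balanced EF$c$ outcome.
\end{theorem}

\begin{proof}
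Since $d\le n$, we have $c+s\le M/C^2$. Thus $t=\lfloor m/2\rfloor-s$ exceeds $c$, and $\beta=\lceil(c+s)/c\rceil$ is at most $M$. By Theorem~\ref{thm:kneser}, it suffices to find an $(n_1+1)$-fold coloring of $K(m,t,c+1)$ with $n$ colors.

Choose $M$ goods and split them into nonempty parts $G_1,\dots,G_\beta$, each of size at most $2M/\beta$. Identify the subsets of $G_j$ with the vertices of a cube, where $1$ denotes membership, and take a spread map on this cube. Evaluating its coordinates at $B\cap G_j$ gives $|G_j|$ functions of a bundle $B$. There are $M$ such functions in total. Assign one of them, $f_i$, to each color $i$, using each function at most $\lceil n/M\rceil\le2n/M$ times. Give every $t$-bundle $B$ the $n_1+1$ colors $i$ with the largest values $f_i(B)$, breaking ties arbitrarily.

Suppose that adjacent $t$-bundles $A$ and $B$ share a color $i^*$. Let $J=G\setminus(A\cup B)$, so that $|J|\le2s+1+c\le2\beta c$. The bundle $B$ arises from $G\setminus A$ by deleting $J$ and adding $A\cap B$. As $f_i(G\setminus A)=-f_i(A)$, every color $i$ whose function comes from $G_j$ satisfies
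\[
-2|J\cap G_j|\le f_i(A)+f_i(B)\le2c .
\]
Let $\theta=f_{i^*}(A)$. At least $n-(2n_1+1)=d-1$ colors are given to neither $A$ nor $B$. For each of these colors, and also for $i=i^*$, we have $f_i(A)\le\theta$ and $f_i(B)\le f_{i^*}(B)\le2c-\theta$. Consequently,
\[
\theta-2(c+|J\cap G_j|)\le f_i(A)\le\theta .
\]
We count these colors part by part, covering the interval above by unit intervals. Using $\beta\le2(c+s)/c$, we obtain
\[
d\le\frac{2n}M\cdot C_0\sqrt{\frac{2M}\beta}\cdot\sum_{j=1}^\beta2(c+|J\cap G_j|)\le\frac{2n}M\cdot C_0\sqrt{\frac{2M}\beta}\cdot6\beta c\le24C_0\,n\sqrt{\frac{c(c+s)}M},
\]
contrary to the assumption.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c=1$. Theorem~\ref{thm:existence} with $s=0$ covers the case $d\le\sqrt n/5$. Now take $s=\lceil25d^2/n\rceil$. Either $s\ge n\ge M$, or $s<n$ and $d\le\frac n5\sqrt{s/n}$. Theorem~\ref{thm:existence} applies in both cases, which proves the upper bound. Finally, Theorem~\ref{thm:nonexistence} with $m=n$ implies that $d<C\sqrt{n(1+s^*(n_1,n_2))}$, which is the lower bound.
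\end{proof}

\subsection{Constructing Spread Maps}

Random linear functions have the desired load at a typical vertex, but the probability of failure is far too large for a union bound over all $2^m$ vertices. We therefore spread the coordinates gradually, from long intervals to short ones. At each scale we add a random perturbation with a small Lipschitz constant. Its values at well-separated vertices are nearly independent (Lemma~\ref{lem:hash}). This forces the vertices where it fails to form small clusters, which can be repaired one at a time (Lemma~\ref{lem:avoid}). The scales shrink quickly enough that the total loss is a constant factor.

Throughout this subsection, $\ell\ge\ell_*$ is a real number, where $\ell_*\ge2^{15}$ is a sufficiently large absolute constant, and $m\ge\ell^{32}$. We make no attempt to optimize the exponents. Put
\[
\tau=\frac m{\ell^{18}},\quad L=\lceil6\ell^{18}\rceil,\quad r=\Bigl\lceil\frac m{\ell^{19}}\Bigr\rceil,\quad b=\Bigl\lceil\frac m{\ell^{20}}\Bigr\rceil,\quad\Delta=\lceil\ell^7\rceil,\quad N=\Delta b .
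\]
Let $q=2R+1$ be the least odd integer that is at least $\sqrt m/\ell^7$, and let $V$ be the number of vertices in a Hamming ball of radius $2r$. We have $\ln m\le32m(\ln\ell)/\ell^{32}$ and $\ln V\le2r\ln(em/(2r))=O(m(\ln\ell)/\ell^{19})$. Hence, as $\ell\to\infty$ and uniformly in $m\ge\ell^{32}$,
\begin{gather}
r/b=(1+o(1))\ell,\qquad N/q^2=(1+o(1))\ell,\qquad L\ln q=o(N),\label{eq:par1}\\
\ln(mqLV)=o(\tau),\qquad rL=o(m),\qquad\ell^9\le q\le r.\label{eq:par2}
\end{gather}

\begin{lemma}
\label{lem:hash}
There is a distribution over odd $2\Delta$-Lipschitz functions $h:Q\to\Z$ with the following property. If all pairwise distances among $x^1,\dots,x^L\in Q$ lie in $[r,m-r]$, then for any integers $y_1,\dots,y_L$,
\[
\Pr\bigl[h(x^a)\equiv y_a\ (\mathrm{mod}\ q)\text{ for all }a\bigr]\le2q^{-L}.
\]
\end{lemma}

\begin{proof}
Form $\Delta$ independent partitions of the $m$ coordinates into $b$ blocks, placing each coordinate into a uniformly random block independently. This gives $N$ blocks. For each nonempty block $S$, independently choose a uniformly random odd function $\xi_S:\{-1,1\}^S\to\{-1,1\}$. Define $h(x)=\sum_S\xi_S(x|_S)$. This function is odd, and it is $2\Delta$-Lipschitz because each coordinate lies in $\Delta$ blocks.

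Call a block $S$ \emph{good} if the $2L$ vectors $\pm x^a|_S$ are distinct. For each pair $a<a'$, consider the set of coordinates where $x^a$ and $x^{a'}$ agree and the set where they differ. There are fewer than $L^2$ such sets, each has size at least $r$, and a block that is not good is disjoint from one of them.

Fix $\nu=\lceil N/2\rceil$ blocks and one such set for each of them. If, in a given partition, a coordinate has to avoid $j$ of the blocks, it does so with probability $1-j/b\le e^{-j/b}$. These numbers $j$ sum to at least $\nu r$ over all partitions and coordinates. So all $\nu$ blocks are disjoint from their sets with probability at most $e^{-\nu r/b}$. By \eqref{eq:par1}, the probability that at least $\nu$ blocks are not good is at most
\[
2^N\bigl(L^2e^{-r/b}\bigr)^\nu\le e^{-N}.
\]

Now condition on partitions with at least $N/2$ good blocks, and on the functions $\xi_S$ of the other blocks. The values $h(x^1),\dots,h(x^L)$ are then independent, and each is a constant plus a sum of at least $N/2$ independent uniform signs. By Fourier inversion on $\Z_q$, such a sum lies in a given residue class with probability at most
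\[
\frac1q\sum_{j\in\Z_q}\Bigl|\cos\frac{2\pi j}q\Bigr|^{N/2}=\frac1q\sum_{|j|\le R}\Bigl(\cos\frac{\pi j}q\Bigr)^{N/2}\le\frac1q\sum_{j\in\Z}\exp\Bigl(-\frac{\pi^2j^2N}{4q^2}\Bigr)\le\frac{1+3e^{-2\ell}}q .
\]
Here we used that $q$ is odd, that $\cos u\le e^{-u^2/2}$ for $|u|\le\pi/2$, and \eqref{eq:par1}. The probability in the lemma is therefore at most $(1+3e^{-2\ell})^Lq^{-L}+e^{-N}$. This is at most $2q^{-L}$, since $Le^{-2\ell}=o(1)$ and $L\ln q=o(N)$.
\end{proof}

The next lemma lets us avoid a forbidden set at every vertex, even though the density $e^{-\tau}$ allowed for these sets is much larger than $2^{-m}$. When we test whether an integer vector belongs to a subset of $\Z_q^m$, we reduce it modulo $q$.

\begin{lemma}
\label{lem:avoid}
For each $x\in Q$, let $Z_x\subseteq\Z_q^m$ satisfy $|Z_x|\le e^{-\tau}q^m$ and $Z_{-x}=-Z_x$. There is an odd $(2\Delta+1)$-Lipschitz map $\varphi:Q\to\Z^m$ such that $\varphi(x)\notin Z_x$ for all $x\in Q$.
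\end{lemma}

\begin{proof}
Let $z$ be uniform in $\{-R,\dots,R\}^m$. For $j\in\{0,\dots,R\}$, let $[z]_j$ be obtained by replacing each coordinate of $z$ with the nearest point of $[-j,j]$. Call $y\in\Z_q^m$ \emph{risky at $x$} if
\[
\Pr_z\bigl[y+[z]_j\in Z_x\bigr]>e^{-\tau/2}\quad\text{for some }j\in\{0,\dots,R\}.
\]
For each $j$, the average of this probability over $y$ is at most $e^{-\tau}$. By Markov's inequality, the fraction of vectors that are risky at $x$ is at most $qe^{-\tau/2}$. Let $h:Q\to\Z^m$ have independent coordinates drawn as in Lemma~\ref{lem:hash}, and let $D$ be the set of vertices $x$ such that $h(x)$ is risky at $x$. Note that $D=-D$.

\medskip\noindent\emph{Step 1: Choosing $h$.}
A \emph{chain} is a sequence of vertices at pairwise distance at least $r$ in which each term after the first is within distance $2r$ of an earlier term. There are at most $2^m(LV)^L$ chains with $L$ terms. The distances within such a chain are at most $2rL\le m-r$. Applying Lemma~\ref{lem:hash} to each coordinate of $h$, we find that the chain lies in $D$ with probability at most $2^m(qe^{-\tau/2})^L$. By \eqref{eq:par2}, the expected number of chains with $L$ terms in $D$ is at most
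\[
4^m\bigl(LVqe^{-\tau/2}\bigr)^L\le4^me^{-L\tau/3}\le4^me^{-2m}<1 .
\]
Fix $h$ so that $D$ contains no such chain.

\medskip\noindent\emph{Step 2: The clusters are small.}
Let $j(x)=\max\{0,R-\dist(x,D)\}$, with $j(x)=0$ if $D$ is empty. Let $W$ be a connected component of the subgraph of the cube induced by $U=\{x:j(x)>0\}$. A shortest path from a vertex of $W$ to $D$ stays in $U$, so every vertex of $W$ is at distance less than $R$ from $D\cap W$. As $W$ is connected and $2R\le r$, any two vertices of $D\cap W$ are joined by a sequence in $D\cap W$ whose steps have length at most $r$.

Take a chain in $D\cap W$ that cannot be extended within $D\cap W$. It has fewer than $L$ terms. We claim that every vertex of $D\cap W$ is at distance less than $r$ from some term. If not, walk from the first term to an offending vertex by steps of length at most $r$ in $D\cap W$. The first vertex on this walk that is at distance at least $r$ from all terms is within distance $2r$ of some term, so it extends the chain, a contradiction.

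Hence $W$ is covered by the balls of radius $2r$ around the terms. It follows that $|W|\le LV<e^{\tau/2}$. Moreover, any two vertices of $W$ are at distance at most $2rL+4r<m$, so the component $-W$ is different from $W$.

\medskip\noindent\emph{Step 3: Repairing the clusters.}
Every $x\in Q$ satisfies
\[
\Pr_z\bigl[h(x)+[z]_{j(x)}\in Z_x\bigr]\le e^{-\tau/2}.
\]
For $x\notin D$, this holds by the definition of $D$. For $x\in D$, it holds because $[z]_R=z$ is uniform modulo $q$. If $x\notin U$, the event does not depend on $z$, so $h(x)\notin Z_x$, and we set $\varphi(x)=h(x)$.

From each pair of components $\{W,-W\}$, pick one, say $W$. By a union bound, there is a vector $z_W$ such that $h(x)+[z_W]_{j(x)}\notin Z_x$ for all $x\in W$. By symmetry, $z_{-W}=-z_W$ has the same property on $-W$. On each component $W$, define $\varphi(x)=h(x)+[z_W]_{j(x)}$.

The map $\varphi$ is odd and avoids every $Z_x$. An edge of the cube meets at most one component $W$, and the formula for $W$ is also valid at an endpoint outside $U$. Since $j$ changes by at most one along an edge, $\varphi$ is $(2\Delta+1)$-Lipschitz.
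\end{proof}

We can now pass from one scale to the next.

\begin{lemma}
\label{lem:refine}
Let $w=\sqrt m/\ell^{15}$, $w'=w/\ell$, and $\rho\ge\sqrt m$. If $F:Q\to\R^m$ is odd and $\load_w(F)\le\rho w$, then there is an odd $(5/\ell)$-Lipschitz map $H:Q\to\R^m$ such that
\[
\load_{w'}(F+H)\le(1+5/\ell)\rho w'.
\]
\end{lemma}

\begin{proof}
Let $T:\R\to\R$ be the function of period $q$ with $T(a)=2a$ for $|a|\le q/4$ and $T(a)=q-2a$ for $q/4\le a\le3q/4$. It is odd and $2$-Lipschitz. It induces a bijection from $\Z_q$ to $\{-R,\dots,R\}$, because the first formula produces the even values and the second the odd values. We apply $T$ to vectors coordinatewise. Put $\lambda=(w-w')/q$ and
\[
Z_x=\bigl\{y\in\Z_q^m:\load_{w'}(F(x)+\lambda T(y))>(1+5/\ell)\rho w'\bigr\}.
\]
Since $F$ and $T$ are odd, $Z_{-x}=-Z_x$.

Fix $x$ and a closed interval $I$ of length $w'$, and choose $y$ uniformly. The value $F_i(x)+\lambda T(y_i)$ can lie in $I$ only if $F_i(x)$ lies in a fixed interval of length $w'+2\lambda R\le w$. There are at most $\rho w$ such indices $i$. Each of them lands in $I$ independently, with probability at most
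\[
\frac{w'/\lambda+1}q=\frac1{\ell-1}+\frac1q\le\frac{1+2/\ell}\ell .
\]
The expected number of coordinates in $I$ is thus at most $\mu=(1+2/\ell)\rho w'$, and $\mu\ge m/\ell^{16}$. Note that $(1+2/\ell)\mu\le(1+5/\ell)\rho w'$. By the Chernoff bound, the number of coordinates in $I$ exceeds $(1+2/\ell)\mu$ with probability at most $\exp(-4\mu/(3\ell^2))\le e^{-4\tau/3}$.

To compute the load, it suffices to consider intervals whose left endpoint is one of the at most $mq$ possible values of a coordinate. So $Z_x$ has density at most $mqe^{-4\tau/3}\le e^{-\tau}$, by \eqref{eq:par2}. Take $\varphi$ from Lemma~\ref{lem:avoid} and let $H(x)=\lambda T(\varphi(x))$. This map is odd and gives the required load. As $\lambda\le\ell^{-8}$, its Lipschitz constant is at most $2\lambda(2\Delta+1)\le5/\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spread}]
Let $C_0=2\ell_*^{16}$, and let $m\ge1$ now be arbitrary. Start with the odd map given by $F_i(x)=\frac12(x_1+\dots+x_m)$ for all $i$, whose increments all equal $1$. If $m<\ell_*^{32}$, its load is at most $m\le C_0\sqrt m$, and we are done.

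Otherwise, define $\ell_1<\dots<\ell_p$ backwards by $\ell_p=m^{1/32}$ and $\ell_j=\ell_{j+1}^{15/16}$, where $p$ is chosen so that $\ell_*\le\ell_1<\ell_*^{16/15}$. Since $\ell_*\ge2^{15}$, we have $\ell_{j+1}\ge2\ell_j$, so $\sum_j5/\ell_j\le10/\ell_*<1/2$. Let $w_j=\sqrt m/\ell_j^{15}$. Then $w_j/\ell_j=w_{j+1}$ for $j<p$, and $w_p/\ell_p=1$.

The initial map trivially satisfies $\load_{w_1}(F)\le m=\rho w_1$ with $\rho=\ell_1^{15}\sqrt m$. Apply Lemma~\ref{lem:refine} with $\ell=\ell_1,\dots,\ell_p$ in turn, each time replacing $F$ by $F+H$ and $\rho$ by $(1+5/\ell)\rho$. The final map is odd and satisfies
\[
\load_1(F)\le\ell_1^{15}\sqrt m\,\prod_j(1+5/\ell_j)\le C_0\sqrt m .
\]
The perturbations change each increment by less than $1/2$ in total, so all increments lie in $[0,2]$.
\end{proof}

\section{Further Results}
\label{sec:further}

We first record what our bounds say about generalized Kneser graphs. Every graph with an edge has $\chi_k\ge2k$, and we obtain the order of the excess. For example, the following corollary gives $\chi_k(K(2t,t,2))=2k+\Theta(\sqrt k+k/\sqrt t)$ whenever $k$ and $t$ exceed an absolute constant.

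\begin{corollary}
\label{cor:multi}
Let $k\ge1$, $t=\lfloor m/2\rfloor-s$, and $\varepsilon=\sqrt{c(c+s)/\min\{m,k\}}$. If $\varepsilon\le1/(3C)$, then
\[
2k+\varepsilon k/5\le\chi_k\bigl(K(m,t,c+1)\bigr)\le2k+\lceil3C\varepsilon k\rceil .
\]
\end{corollary}

\begin{proof}
The assumption implies that $t>c$. For the upper bound, let $n=2k+\lceil3C\varepsilon k\rceil\le3k$ and $n_1=k-1$. Then $d\ge C\varepsilon n\ge Cn\sqrt{c(c+s)/M}$, so Theorems~\ref{thm:nonexistence} and~\ref{thm:kneser} give $\chi_k\le n$.

For the lower bound, let $n=\chi_k\le3k$. The proof of Theorem~\ref{thm:kneser} gives $n$ valuations under which each $t$-bundle is coveted by at least $k$ agents. Since $M\le3\min\{m,k\}$ and $\max\{c,s\}\ge(c+s)/2$, Proposition~\ref{prop:few} yields $n-2k\ge\varepsilon k/(2\sqrt6)\ge\varepsilon k/5$.
\end{proof}

For the rest of this section, let $c=1$. Following \citet{KSV20}, call a partition of $G$ into two bundles \emph{Exact1} for an agent if she covets neither bundle. They showed that two agents with responsive valuations always have a common Exact1 partition, while three agents need not. We determine the order of the number of agents that can be satisfied out of $n$.

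\begin{theorem}
\label{thm:exact}
For any $n$ agents with monotonic valuations, some balanced partition of $G$ into two bundles is Exact1 for at least $\sqrt n/7$ agents. For every $n$, there are monotonic valuations such that no partition into two bundles, balanced or not, is Exact1 for more than $2C_0\sqrt n$ agents.
\end{theorem}

\begin{proof}
As in Corollary~\ref{cor:five}, we may assume that $m=2t\ge4$. Let $y$ be the largest number of agents for whom some balanced partition is Exact1, and assume that $y<n$. Give a $t$-bundle $B$ the color $(i,+)$ if agent $i$ covets $B$, and the color $(i,-)$ if she covets $G\setminus B$. Every $t$-bundle receives at least $n-y$ of these $2n$ colors. Complementation preserves adjacency in $K(2t,t,2)$, so adjacent bundles share no color by Lemma~\ref{lem:covet}. Convert this coloring into $2n$ valuations as in Theorem~\ref{thm:kneser}. Proposition~\ref{prop:few} then gives $2y\ge(n-y)/(2\sqrt{2n})$. Hence $y\ge n/(4\sqrt{2n}+1)\ge\sqrt n/7$.

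For the second claim, take a spread map $F$ with $m=n$, identify bundles with vertices of $Q$, and let $u_i(B)=F_i(B)-F_i(\emptyset)$. Marginal values lie in $[0,2]$, and $u_i(B)-u_i(G\setminus B)=2F_i(B)$. So the partition $(B,G\setminus B)$ can be Exact1 for agent $i$ only if $F_i(B)\in[-1,1]$. This holds for at most $2C_0\sqrt n$ agents.
\end{proof}

Finally, we show that even for binary valuations, no fixed ratio $n_2/n_1>1$ is compatible with balanced EF1 as $n$ grows.

\begin{proposition}
\label{prop:binary}
If $d\ge55n^{2/3}$, then some instance with binary valuations has no balanced EF1 outcome.
\end{proposition}

\begin{proof}
Let $m=2t$ be the least even integer that is at least $n^{2/3}$, so that $d\ge18m+1$. Form $\lfloor n/2\rfloor$ pairs of agents; a leftover agent desires nothing. For each pair, independently draw a uniformly random set $S\subseteq G$. One agent of the pair desires $S$, and the other desires $G\setminus S$.

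Fix a $t$-bundle $B$, and let $\delta=|S\cap B|-|S\setminus B|$. The first agent covets $B$ if $\delta\ge2$, and the second does if $\delta\le-2$. Since $\delta+t$ is binomial with parameters $m$ and $1/2$, the probability that neither covets $B$ is at most $3/\sqrt m$. The expected number of such pairs is at most $3n/(2\sqrt m)\le3m/2$. By the Chernoff bound, their number is at least $9m$ with probability at most $2^{-9m}$.

A union bound over $B$ gives an instance in which every $t$-bundle is coveted by more than $\lfloor n/2\rfloor-9m\ge n_1$ agents. The claim follows from Lemma~\ref{lem:sweep}.
\end{proof}

\section{Conclusion and Future Work}

We have determined, up to constant factors, how unequal the bundles of two variable groups must be allowed to become in order to guarantee EF1 under monotonic valuations. A difference of up to $\sqrt n/5$ between the group sizes costs nothing, and a difference $d$ beyond a larger constant multiple of $\sqrt n$ costs $\Theta(d^2/n)$ goods in the worst case.

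The main remaining question concerns additive valuations, for which the threshold for balanced EF1 has order between $\sqrt n$ and $n^{2/3}$. The repair step in Lemma~\ref{lem:avoid} treats each cluster separately, and we do not see a linear substitute for it. Our constant $C$ is very large, so it would also be interesting to find an explicit spread map or the correct leading constant. In addition, our existence proof uses the Borsuk--Ulam theorem and does not give an efficient algorithm. Lastly, one can ask for the analogous trade-off with three or more groups, where EF1 outcomes exist for all group sizes if the bundle sizes are unconstrained \citep{GIMS25}.

\end{document}
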